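# Quantifying the Price of Symmetry in Siamese Teachers by Slot Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Siamese encoders are good teachers for tail labels in Extreme Classification (XC), yet they trail One-vs-All (OvA) classifiers in precision. The gap is usually put down to under-fitting. This paper studies a cause that no amount of capacity removes: when labels also occur as data points, a shared encoder must score a pair and its reverse alike. It asks how much this can cost, and how the cost depends on label frequency. For top-$k$ prediction with at most $S$ hits counted per label, the worst-case relative loss is shown to be $\gamma\min(S,k)/k$ with $1/4<\gamma\le1/3$. The factor $\gamma$ equals $1/3$ when $\min(S,k)=1$ and tends to $1/4$ as $\min(S,k)$ grows. In the worst case, symmetry therefore costs exactly a $1/(3k)$ fraction of coverage, but asymptotically a quarter of precision. A loss of at most $1/3$ is also proved for arbitrary relevance probabilities and propensity weights. The lost quarter survives per-label affine recalibration and any added OvA model of dimension $o(k)$.

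## 1 Introduction

Extreme Classification (XC) retrieves a few relevant labels for a data point from a very large collection. The LEVER framework of Buvanesh et al. (2024) improves OvA classifiers on tail labels by distilling a Siamese teacher, which embeds points and labels with one encoder. Its analysis bounds the effect of label variance by a term proportional to $1/S$, where $S$ is the number of positives of a label. The teacher's error enters as a free parameter.

Empirically, this error is uneven. On LF-AmazonTitles-1.3M, the teacher trails the Renée OvA model in precision (P@5 of 31.63 against 45.32) and leads it in coverage (C@5 of 46.98 against 37.59). Buvanesh et al. attribute the deficit to under-fitting of head labels.

Their setting has another feature, namely that labels are themselves data points. Products are labeled with products, and categories with categories, and LEVER inserts every label into the training set as a document. Relevance in such tasks has a direction, whereas Siamese scores have none. Moving a label towards its points also moves those points up the label's own prediction list.

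This paper asks: *how much accuracy can a Siamese model lose through symmetry alone, and does the loss fall on the head or on the tail?* It is classical that some directed relations have no exact symmetric representation. It is also easy to retain half of the correct predictions, by keeping those that agree with a suitable order of the items. The true answer is that two thirds can always be retained, and asymptotically three quarters. The worst-case loss grows in proportion to $S$ until $S$ reaches the list length, so it is smallest where the label variance bound is largest.

The contributions are as follows: *1*. A two-thirds guarantee for arbitrary relevance probabilities and label weights (Sec. 3.2). *2*. A tail-to-head law for the price of symmetry, exact for coverage and asymptotically exact for precision (Sec. 3.2). *3*. The order of the OvA dimension needed to remove this price (Sec. 3.3). *4*. A proof that fully optimized label-wise training reverses a taxonomy, and that per-label offsets correct this (Sec. 3.3).

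## 2 Related Work

### 2.1 Siamese Models in Extreme Classification

Siamese encoders underlie SiameseXML and NGAME (Dahiya et al., 2021; 2023). LEVER uses one as a teacher, building on the statistical view of distillation of Menon et al. (2021). Schultheis et al. (2022) recommend coverage as a tail metric.

### 2.2 Limits of Embedding-Based Prediction

**Limited Dimension**: Weller et al. (2026) and Chatziafratis & Indyk (2024) prove obstructions caused by small embedding dimension. With separate point and label vectors, dimension $2k$ produces any top-$k$ lists (Alon et al., 1985; Wang et al., 2026). The obstruction studied here holds in every dimension.

**Shared and Separate Encoders**: Neyshabur & Srebro (2015) separate symmetric from asymmetric hashing. Sun et al. (2026) give a bias-variance comparison of shared and dual projections at the level of bilinear operators. The present paper allows arbitrary encoders and measures top-$k$ accuracy directly.

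**Nearest-Neighbor Graphs**: Without ties, a nearest-neighbor graph has no cycle longer than two (Eppstein et al., 1997). Baron & Darling (2019) characterize the rankings that arise from metrics, and any order on pairwise distances has a Euclidean realization (Bilu & Linial, 2005). The closest work is by Schibler et al. (2025). They test whether a digraph is a $k$-nearest-neighbor graph in some dimension. In fixed dimension, they preserve a $1-\varepsilon$ fraction of its arcs provided it is exactly realizable. We use their measure of approximation, but for *every* digraph. We know of no earlier universal guarantee above one half.

**Proof Ideas**: Our vertex removal is in the spirit of feedback arc set algorithms (Eades et al., 1993), and our cut count is standard for Eulerian digraphs (Huang et al., 2013). The flow in Lemma 4 has the form used in the cell transmission model of traffic (Daganzo, 1994). Theorem 3 uses the sign-pattern counting method of Warren (1968) and Alon et al. (1985).

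## 3 SLATE: Slot Allocation for Tied Encoders

Every item has $k$ prediction slots. Giving up a correct prediction frees a slot, which can absorb a wrong prediction that symmetry forces. SLATE is a way of arranging these exchanges. All proofs are in Appendix A.

### 3.1 Preliminaries

Let $V$ be a set of $n>k$ items, each serving as a data point and as a label. An *arc* $u\to l$ is an ordered pair of distinct items. For an arc set $A$, write $\mathrm{out}_A(v)$ and $\mathrm{in}_A(v)$ for the degrees of $v$. An arc set is *oriented* if it never contains both an arc and its reverse.

The ground truth $Y$ is an arc set, where $u\to l\in Y$ means that label $l$ is relevant to point $u$. A *prediction* is an arc set $T$ with all out-degrees equal to $k$. A score function $s$ predicts, for each $u$, the $k$ labels $l\ne u$ with the largest $s(u,l)$. Ties follow a fixed order of the labels. Self-pairs are excluded, as in the taxonomy evaluation of Buvanesh et al.

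An OvA model has scores $\langle\mathbf x_u,\mathbf w_l\rangle$ and can produce every prediction. A Siamese model has scores $\langle\mathbf e_u,\mathbf e_l\rangle$. Our guarantees use unit vectors in $\mathbb R^n$, and our impossibility results hold for every symmetric score. An arc set is *realizable* if it lies inside the prediction of a Siamese model.

To move between tail and head, count at most $S\in\{1,2,\dots,\infty\}$ hits per label:

$$U_S(T)=\sum_{l\in V}\min\{S,\ \mathrm{in}_{T\cap Y}(l)\}.\tag{1}$$

Coverage is $\text{C@}k=U_1/n$ and precision is $\text{P@}k=U_\infty/(nk)$. If no label has more than $S$ positives, then $U_S=U_\infty$. The *price of symmetry* is

$$\Gamma(k,S)=\sup_{V,\ Y\neq\emptyset}\left(1-\frac{\max_{\text{Siamese }T}U_S(T)}{\max_TU_S(T)}\right).\tag{2}$$

### 3.2 SLATE Framework

Given a linear order of $V$, call $u\to v$ *backward* if $v$ precedes $u$. For an arc set $K$, let $b_K(v)$ count the backward arcs $u\to v$ in $K$ whose reverse is not in $K$. Each of these takes up a slot of $v$.

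**Lemma 1.** *(i) If some order satisfies $\mathrm{out}_K(v)+b_K(v)\le k$ for all $v$, then $K$ is realizable. (ii) If $T$ is the prediction of a symmetric score, then some order satisfies $b_T(v)=0$ for all $v$.*

For an oriented arc set $H$, call $D\subseteq H$ a *repair* of $H$ if, in some order,

$$\#\{\text{backward arcs of }H\setminus D\text{ entering }v\}\le\mathrm{out}_D(v)\quad\text{for all }v.\tag{3}$$

Thus the slots freed by discarding $D$ pay for all remaining backward arcs.

**Lemma 2.** *Let $A$ have out-degrees at most $k$. There is an oriented $H\subseteq A$ with $\mathrm{in}_H(v)\le(\mathrm{in}_A(v)+\mathrm{out}_A(v)-k)_+$ for all $v$, such that $A\setminus D$ is realizable for every repair $D$ of $H$.*

The next two lemmas construct small repairs.

**Lemma 3.** *Every oriented arc set with positive weights has a repair carrying at most a third of its weight.*

**Lemma 4.** *Every oriented arc set with $h$ arcs and $q$ items of positive in-degree has a repair with at most $h/4+\sqrt{qh/8}$ arcs.*

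When every item has equal in- and out-degrees, a uniformly random order lets the supply of slots match the demand. Label skew destroys this balance. Lemma 4 restores it at all items at once, by drawing the order from a process that keeps a certain flow almost conserved.

**Theorem 1.** *For every $k$ and all arc weights $\omega\ge0$, some Siamese prediction $T$ satisfies*

$$\sum_{a\in T}\omega(a)\ \ge\ \frac23\,\max_{T'}\sum_{a\in T'}\omega(a),\tag{4}$$

*where $T'$ ranges over all predictions. Its scores can be computed in polynomial time. For $k=1$, the constant $2/3$ is optimal.*

Taking $\omega(u\to l)=\mathbb P(u)\,\mathbb P(y_l=1\mid u)$ gives expected precision under any amount of label variance. Dividing by label propensities gives propensity-scored precision. The main result describes the dependence on label frequency.

**Theorem 2.** *For all $k$ and $S$, with $r=\min(S,k)$,*

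$$\frac rk\left(\frac14+\frac1{8r+4}\right)\ \le\ \Gamma(k,S)\ \le\ \frac rk\,\min\left\{\frac13,\ \frac14+\frac1{2\sqrt r}\right\}.\tag{5}$$

*In particular, $\Gamma(k,1)=1/(3k)$ for every $k$, and $\Gamma(k,\infty)\to1/4$ as $k\to\infty$. The lower bound holds on a ground truth in which no label has more than $r$ positives.*

Hence Eq. 5 also describes the worst-case loss of ordinary precision on datasets whose labels have at most $S$ positives.

### 3.3 Correcting a Siamese Teacher

Offsets alone or rescalings alone leave the price unchanged. Indeed, $s(u,l)+c_l$ predicts the same labels as the symmetric score $s(u,l)+c_l+c_u$. For $a_l>0$, the score $a_ls(u,l)$ likewise agrees with $a_ua_ls(u,l)$. A stronger correction applies both and adds an OvA model:

$$f(u,l)=a_l\,s(u,l)+c_l+\langle\mathbf x_u,\mathbf w_l\rangle,\qquad s\text{ symmetric},\quad a_l>0,\quad\mathbf x_u,\mathbf w_l\in\mathbb R^d.\tag{6}$$

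**Theorem 3.** *Let $\delta=(d+2)/k\le1/2$. There is a ground truth on $2k+1$ items where the best prediction has $\text{P@}k\ge1-1/\sqrt{2k}$, while every model of the form in Eq. 6 has*

$$\text{P@}k\le\frac34+\frac12\sqrt{\delta\ln(30/\delta)}.\tag{7}$$

Since $d=2k$ removes the loss entirely, dimension $\Theta(k)$ is necessary and sufficient to recover a fixed share of the lost quarter.

By Lemma 1, symmetry costs nothing on an acyclic ground truth, such as the taxonomy LF-WikiHierarchy-1M. The training objective can still lose a great deal there. LEVER trains its teacher label-wise, with the loss

$$\mathcal L(s)=\sum_l\ \sum_{i:\ i\to l\in Y}\ \ \sum_{j\ne l:\ j\to l\notin Y}\ln\left(1+e^{s(j,l)-s(i,l)+\Delta}\right).\tag{8}$$

**Theorem 4.** *Let $Y$ be acyclic. The infimum of $\mathcal L$ over Siamese models of unrestricted norm is zero. Every symmetric $s$ with $\mathcal L(s)<\ln(1+e^\Delta)$ makes no correct prediction at any item $v$ with $\mathrm{in}_Y(v)\ge k$. For suitable per-label offsets, however, $s(u,l)+c_l$ has optimal precision.*

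A single offset shared by all labels, as in LEVER's calibration, changes no ranking and cannot make this correction.

## 4 Hard Instances

**Motivation**: Lemma 2 shows where symmetry can hurt. An item must have so many labels, and be a label of so many points, that the two together overflow its slots.

**Cyclic instances**: Take a core $\mathbb Z_{2r+1}$, and give core item $i$ the labels $i+1,\dots,i+r$. Give each core item $k-r$ further private labels, which have no labels of their own. These instances prove the lower bound in Theorem 2.

**Random instances**: Take $2k+1$ items and orient each pair by a fair coin. The resulting tournament has no low-dimensional structure for a correction to exploit, which proves Theorem 3.

## 5 Results and Comparisons

**Tail and Head Metrics**: Table 1 evaluates Theorem 2. At $k=5$, symmetry can cost over 27% of the attainable precision, but never more than 6.7% of the attainable coverage.

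Table 1: Proved values and ranges of $\Gamma(k,S)$.

| $k$ | Coverage ($S=1$) | $S=2$ | Precision ($S=\infty$) |
|---|---|---|---|
| 1 | $1/3$ | $1/3$ | $1/3$ |
| 3 | $1/9$ | $[1/5,\ 2/9]$ | $[2/7,\ 1/3]$ |
| 5 | $1/15$ | $[3/25,\ 2/15]$ | $[3/11,\ 1/3]$ |
| 100 | $1/300$ | $[3/500,\ 1/150]$ | $[101/402,\ 3/10]$ |

**Teacher Shortlists**: LEVER augments each label with $\tau$ nearby items. Suppose these are its $\tau$ nearest items in $V$. Reversing all arcs and applying Theorem 1 with $k=\tau$, some Siamese teacher captures at least $2/3$ of the relevance mass that any such shortlists can capture.

**Comparison with Exact Realization**: Nearest neighbors among unit vectors are those with the largest inner products. So every $n$-vertex digraph of out-degree $k$ shares at least a fraction $\max\{2/3,\ 3/4-1/(2\sqrt k)\}$ of its arcs with a $k$-nearest-neighbor graph in $\mathbb R^n$. On the cyclic instance with $r=k$, no metric achieves more than $(3k+1)/(4k+2)$.

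**Limitations**: These are worst-case results about representation, and the constructions use dimension $n$. They do not address generalization, nor show how much of a measured gap is due to symmetry. The exact value of $\Gamma(k,S)$ for $r\ge2$ remains open. For general weights and large $k$, the best constant in Eq. 4 is only shown to lie between $2/3$ and $3/4$.

## 6 Conclusions

This paper isolated the accuracy that a Siamese teacher gives up by sharing its encoder. The worst-case loss is proportional to label frequency up to the list length. It is exactly $1/(3k)$ for coverage and tends to $1/4$ for precision, and removing it takes an asymmetric component of dimension proportional to $k$. This gives a structural reason to pair a Siamese model on the tail with OvA classifiers on the head.

## A Theoretical Proofs

### Lemma 1 (realizable arc sets)

*Proof.* (i) Name the items $1,\dots,n$ along the order. Define a symmetric matrix with zero diagonal by

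$$s(u,v)=\max\{u\cdot\mathbf 1[u\to v\in K],\ \ v\cdot\mathbf 1[v\to u\in K]\}.$$

We have $s(v,u)\ge v$ exactly when $v\to u\in K$, or when $u\to v\in K$ and $u>v$. There are $\mathrm{out}_K(v)+b_K(v)\le k$ such items $u$, so $v$ predicts all of them. The matrix $I+s/n^2$ is symmetric and strictly diagonally dominant, with unit diagonal. It is therefore the Gram matrix of unit vectors in $\mathbb R^n$, and it gives the same prediction as $s$.

(ii) Let $\iota(l)$ be the tie-breaking priority of $l$. For small $\varepsilon>0$, adding $\varepsilon(\iota(u)+\iota(l))$ to $s(u,l)$ removes ties within rows and preserves both symmetry and $T$. Let $\theta_u$ be the $k$-th largest score in row $u$, so that $u\to l\in T$ exactly when $s(u,l)\ge\theta_u$. Order the items by nondecreasing $\theta$. If $u\to v\in T$ is backward, then $s(v,u)=s(u,v)\ge\theta_u\ge\theta_v$, so $v\to u\in T$. □

### Lemma 2 (reduction to repairs)

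*Proof.* Remove from $A$ every arc whose reverse is in $A$. Then, at each $v$, remove $k-\mathrm{out}_A(v)$ of the remaining arcs entering $v$, or all of them if there are fewer. The result $H$ is oriented and has the stated in-degrees.

Let $D$ be a repair of $H$, take an order satisfying Eq. 3, and put $K=A\setminus D$. Both arcs of each opposite pair remain in $K$, so neither contributes to $b_K$. Hence

$$b_K(v)\le\big(k-\mathrm{out}_A(v)\big)+\mathrm{out}_D(v)=k-\mathrm{out}_K(v),$$

and Lemma 1(i) applies. □

### Lemma 3 (a repair of one third)

*Proof.* We use induction on the number of items. An empty arc set needs no repair. If some item has no entering arc, place it first and repair the rest.

Otherwise, for each item $u$ fix a heaviest arc $a_u$ entering $u$, with weight $\mu_u>0$. Let $I_v$ and $O_v$ be the total weights entering and leaving $v$, and let $R_v=\sum_{u\to v\in H}\mu_u$. Write $\omega_{uv}$ for the weight of $u\to v$. Since $\omega_{uv}\le\mu_v$,

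$$\sum_v\frac{2I_v-O_v-R_v}{\mu_v}=\sum_{u\to v}\left(\frac{2\omega_{uv}}{\mu_v}-\frac{\omega_{uv}}{\mu_u}-\frac{\mu_u}{\mu_v}\right)\le\sum_{u\to v}\frac{\omega_{uv}}{\mu_v}\left(2-\frac{\mu_v}{\mu_u}-\frac{\mu_u}{\mu_v}\right)\le0.$$

So some $v$ has $2I_v\le O_v+R_v$.

Form $H'$ by deleting $v$, its incident arcs, and the arc $a_u$ for every $u$ with $u\to v\in H$. These arcs $a_u$ are distinct. None of them enters $v$, and none leaves $v$ because $H$ is oriented. Therefore

$$\omega(H')=\omega(H)-I_v-O_v-R_v\le\omega(H)-3I_v.$$

By induction, $H'$ has a repair $D'$ with $\omega(D')\le\omega(H')/3$. Put $v$ at the front of the corresponding order, and let $D$ consist of $D'$ and all arcs entering $v$. Then $\omega(D)\le\omega(H)/3$.

It remains to check Eq. 3. No arc of $H\setminus D$ enters $v$, and no arc leaving $v$ is backward. Each $u$ with $u\to v\in H$ gains at most one entering backward arc, namely $a_u$. It also gains one leaving arc in $D$, namely $u\to v$. At all other items, both sides of Eq. 3 are unchanged. □

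### Lemma 4 (a repair of one quarter)

*Proof.* Fix an even positive integer $M$.

**Step 1: A balanced schedule.** Give each item a counter $F_v\in\{0,\dots,M\}$, initially zero. Define a flow on each arc of $H$, and an excess at each item, by

$$\phi_{uv}=\min(M-F_u,\ F_v),\qquad g_v=\sum_{v\to z}\phi_{vz}-\sum_{u\to v}\phi_{uv}.$$

The excesses sum to zero. An item with $F_v=M$ has no outflow, so it has $g_v\le0$. Hence, as long as some counter is below $M$, there is an item with $F_v<M$ and $g_v\ge0$. Increase its counter by one, and repeat. The process ends after $nM$ steps. Call the step that raises $F_v$ to $j$ *step $(v,j)$*.

Raising $F_v$ changes each flow incident to $v$ by at most one. It weakly lowers the flows leaving $v$ and weakly raises those entering $v$. So $g_v$ falls by at most $\deg(v)=\mathrm{in}_H(v)+\mathrm{out}_H(v)$, and no other excess falls. All excesses start at zero, and an item is chosen only when its excess is nonnegative. Thus $g_z\ge-\deg(z)$ for all $z$ throughout. As the excesses sum to zero,

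$$0\le g_v\le2h\quad\text{just before every step }(v,j).\tag{9}$$

**Step 2: A random order.** Draw independent uniform levels $j_v\in\{1,\dots,M\}$, and order the items by the times of their steps $(v,j_v)$. Call a backward arc $u\to v$ *dropped* if $j_u+j_v\le M+1$, and *kept* otherwise. Let $\alpha_v$ count the dropped arcs leaving $v$, and let $\beta_v$ count the kept arcs entering $v$.

Condition on $j_v=j$, and let $F$ denote the counters just before step $(v,j)$. Then $F_v=j-1$, and another item $z$ precedes $v$ exactly when $j_z\le F_z$. Consequently:

- An arc $v\to z$ is dropped exactly when $j_z\le\min(F_z,\ M-F_v)$. This has probability $\phi_{vz}/M$.
- An arc $u\to v$ is kept exactly when $j_u>\max(F_u,\ M-F_v)$. This has probability $\phi_{uv}/M$.

By Eq. 9,

$$0\le\mathbb E[\alpha_v-\beta_v\mid j_v]\le2h/M.\tag{10}$$

**Step 3: Counting dropped arcs.** Call $v$ *low* if $j_v\le M/2$, and *high* otherwise. Applying Eq. 10 at the low items gives

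$$\mathbb E\sum_v\alpha_v\le\mathbb E\Big[\sum_{v\text{ high}}\alpha_v+\sum_{v\text{ low}}\beta_v\Big]+\frac{2nh}M.$$

A dropped arc leaving a high item must enter a low one. A kept arc entering a low item must leave a high one. No arc is both dropped and kept. So the bracket is at most the number of arcs from high items to low items, whose expectation is $h/4$. Hence

$$\mathbb E\sum_v\alpha_v\le Q,\qquad\text{where }Q=\frac h4+\frac{2nh}M.\tag{11}$$

**Step 4: Removing overflow.** Let $D$ consist of the dropped arcs and, for each $v$, of $(\beta_v-\alpha_v)_+$ of the kept arcs entering $v$. At most $\alpha_v\le\mathrm{out}_D(v)$ backward arcs of $H\setminus D$ enter $v$, so $D$ is a repair.

Since $H$ is oriented, the arcs at $v$ have distinct other endpoints. Given $j_v$, the indicators making up $\alpha_v$ and $\beta_v$ are therefore independent. By Eq. 10, $Z=\beta_v-\alpha_v$ has nonpositive conditional mean, and

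$$\mathrm{Var}(Z\mid j_v)\le\mathbb E[\alpha_v+\beta_v\mid j_v]\le2\,\mathbb E[\alpha_v\mid j_v].$$

A variable with nonpositive mean satisfies $\mathbb EZ_+\le\frac12\mathbb E|Z-\mathbb EZ|\le\frac12\sqrt{\mathrm{Var}\,Z}$. Applying this conditionally and then using Jensen's inequality gives $\mathbb E(\beta_v-\alpha_v)_+\le\sqrt{\mathbb E\alpha_v/2}$.

Only the $q$ items of positive in-degree can overflow. Cauchy–Schwarz and Eq. 11 now give $\mathbb E|D|\le Q+\sqrt{qQ/2}$. The smallest repair obeys this bound for every even $M$, and letting $M\to\infty$ completes the proof. □

### Theorem 1 (two thirds for all weights)

*Proof.* Let $A$ be the arcs of positive weight in an optimal prediction. Take $H$ from Lemma 2 and its repair $D$ from Lemma 3. Then $A\setminus D$ is realizable and has weight at least $\frac23\omega(A)$. The optimal prediction is found by sorting each row, and the constructions of $H$, $D$ and the score matrix take polynomial time. Optimality at $k=1$ follows from the lower bound in Theorem 2, with $\omega$ the indicator of $Y$. □

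### Theorem 2 (the tail-to-head law)

*Proof.* **Upper bound.** Take a prediction maximizing $U_S$, with value $m$. Keep its correct arcs, and discard arcs entering each label until at most $S$ remain. This gives $A\subseteq Y$ with $m$ arcs, out-degrees at most $k$ and in-degrees at most $S$. Take $H$ from Lemma 2. Every repair $D$ of $H$ yields a Siamese prediction with $U_S\ge m-|D|$.

We claim that the parameters of $H$ satisfy

$$h\le\frac{rm}k,\qquad q\le\frac{2m}k.$$

If $S\ge k$, the first inequality is $h\le m$. If $S<k$, then $(S+o-k)_+\le So/k$ for $0\le o\le k$, because $(k-S)(k-o)\ge0$. So $\mathrm{in}_H(v)\le S\,\mathrm{out}_A(v)/k$, and we sum over $v$. For the second inequality, every $v$ with $\mathrm{in}_H(v)>0$ has $\mathrm{in}_A(v)+\mathrm{out}_A(v)>k$, and these degrees sum to $2m$ over all items.

Lemma 3 now gives a repair of size at most $rm/(3k)$. Lemma 4 gives one of size at most

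$$\frac{rm}{4k}+\sqrt{\frac18\cdot\frac{2m}k\cdot\frac{rm}k}=\frac{rm}k\left(\frac14+\frac1{2\sqrt r}\right).$$

**Lower bound.** Use the cyclic instance of Sec. 4. Every core item has exactly $k$ labels, and every label has at most $r\le S$ positives. The optimum is therefore $|Y|=(2r+1)k$.

Let $T$ come from a symmetric score, and take the order from Lemma 1(ii). Let $X$ be the first $r$ core items and $X'$ the other $r+1$. There are $r(r+1)$ arcs of $Y$ between these sets. Within the core, every in-degree equals the out-degree, so exactly half of these arcs go from $X'$ to $X$. All of that half are backward.

Consider such an arc $u\to v$. Either it is missing from $T$, or $v\to u$ is in $T$ and is a wrong prediction at $v\in X$. A core item has $k$ labels and $k$ predictions, so it misses as many labels as it predicts wrongly. The misses at $X'$ and the misses at $X$ thus total at least $r(r+1)/2$. The relative loss is at least

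$$\frac{r(r+1)}{2(2r+1)k}=\frac rk\left(\frac14+\frac1{8r+4}\right).\qquad\square$$

### Theorem 3 (low-dimensional corrections)

We use the following theorem of Warren (1968). If $m\ge\nu$, then $m$ real polynomials of degree at most $p$ in $\nu$ variables take at most $(4epm/\nu)^\nu$ sign patterns in $\{-,+\}^m$.

*Proof.* Put $n=2k+1$ and $m=\binom n2=nk$. Let $T$ be the prediction of a model in Eq. 6. By perturbing the offsets, we may assume that no row has ties. Let $\theta_u$ be the $k$-th largest value of $f$ in row $u$. Define vectors in $\mathbb R^{d+2}$ by

$$\xi_u=(\theta_u,\,1,\,\mathbf x_u),\qquad\eta_l=(1,\,-c_l,\,-\mathbf w_l)/a_l.$$

Then $u\to l\in T$ exactly when $s(u,l)\ge\langle\xi_u,\eta_l\rangle$.

Let $T_1$ be the arcs of $T$ whose reverse is not in $T$. By symmetry of $s$, every $u\to l\in T_1$ satisfies

$$\langle\xi_l,\eta_u\rangle-\langle\xi_u,\eta_l\rangle>0.\tag{12}$$

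A small generic perturbation of the vectors preserves these inequalities and makes the left side nonzero for every pair. So $T_1$ lies in a tournament defined by Eq. 12. Let $\mathcal R$ be the family of all such tournaments. They are sign patterns of $m$ quadratics in $\nu=2n(d+2)=2\delta m\le m$ variables. Hence $|\mathcal R|\le(4e/\delta)^\nu$.

Let $Y$ be a uniformly random tournament, and put $\varepsilon=\sqrt{\delta\ln(30/\delta)}$. For fixed $R\in\mathcal R$, Hoeffding's inequality gives

$$\mathbb P\big(|R\cap Y|>(\tfrac12+\varepsilon)m\big)\le e^{-2\varepsilon^2m}=(\delta/30)^\nu.$$

So with probability at least $1-(4e/30)^\nu>1/2$, every $R\in\mathcal R$ has $|R\cap Y|\le(\frac12+\varepsilon)m$.

The set $T$ has $m$ arcs, and each opposite pair in $T$ contains exactly one arc of $Y$. On the event above, every model therefore satisfies

$$|T\cap Y|=|T_1\cap Y|+\frac{m-|T_1|}2\le\frac{m+|T_1\cap Y|}2\le\left(\frac34+\frac\varepsilon2\right)m.$$

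The best prediction has $m-\sum_u(k-\mathrm{out}_Y(u))_+$ correct arcs. Each out-degree has mean $k$ and variance $k/2$, so this sum has expectation at most $\frac n2\sqrt{k/2}$. By Markov's inequality, it is at most $n\sqrt{k/2}=m/\sqrt{2k}$ with probability at least $1/2$. Some $Y$ lies in both events. □

For completeness, the known construction with $d=2k$ is as follows. Name the items $1,\dots,n$ and put $\mathbf w_l=(l,l^2,\dots,l^{2k})$. Given any prediction $T$, let $\mathbf x_u$ list the non-constant coefficients of the polynomial $-\prod_{u\to z\in T}(t-z)^2$. Then $\langle\mathbf x_u,\mathbf w_l\rangle$ is maximal exactly at the $k$ desired labels.

### Theorem 4 (label-wise training on a taxonomy)

*Proof.* As $Y$ is acyclic, we can name the items $1,\dots,n$ so that $u\to l\in Y$ implies $l<u$. Put $s_0(u,l)=s_0(l,u)=l$ for $u\to l\in Y$, and zero elsewhere. For label $l$, each positive has score $l$, and every other item has score at most $l-1$. For $t>0$, the matrix $t(I+s_0/n^2)$ is a Gram matrix, and its loss tends to zero as $t\to\infty$.

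Now let $s$ be symmetric with $\mathcal L(s)<\ln(1+e^\Delta)$. Every term of Eq. 8 is below this value. So $s(i,l)>s(j,l)$ for each label $l$, each positive $i$ of $l$, and each negative $j$ of $l$. By symmetry, an item $v$ used as a data point ranks its own positives above all other items. If it has at least $k$ positives, it predicts only these. None is a label of $v$, since $Y$ is acyclic.

Finally, choose $-c_l$ strictly below the scores of the positives of $l$ and strictly above those of its negatives. Then $s(u,l)+c_l>0$ exactly when $u\to l\in Y$. Every point thus ranks all its true labels first, which maximizes precision. □
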